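# Newton's Method and Differential Dynamic Programming for Dynamic Games: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di and Lamperski extended the stagewise Newton method and differential dynamic programming (DDP) to nonzero-sum dynamic games. Their main theorem says that both methods converge locally and quadratically to every nondegenerate open-loop stationary point. That statement is false: it fails for a two-player, two-stage linear-quadratic game. We correct the algorithms by deleting one term of the backward pass and by merging stages when a pivot is singular or nearly so. For the corrected algorithms we prove the full conclusion under the original assumptions, with second derivatives locally bounded. The proof treats both methods at once and rests on three identities and one backward induction. It also covers the unmodified algorithms in special cases, including one-player and two-player zero-sum games in which each player's own Hessian is positive definite.

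## 1 Introduction

This paper concerns the local convergence of second-order methods for unconstrained, deterministic dynamic games with finitely many stages. Theorem 1 of Di and Lamperski [1] makes the following assertion.

> **Claim.** If $u^\star$ solves the players' first-order conditions and the Jacobian of these conditions is invertible there, then the stagewise Newton and DDP algorithms of [1] converge locally to $u^\star$ at a quadratic rate. If each player's own Hessian is also positive definite, then $u^\star$ is a time-consistent open-loop Nash equilibrium.

Our aim was a simpler proof of the Claim. **Its convergence assertion is false, so we do not prove it as stated.** We give counterexamples and a short proof of a corrected theorem.

### 1.1 Methods Overview

The argument in [1] expands the states to second order, identifies one backward recursion with Newton's step, and compares it with the DDP recursion through twenty simultaneous estimates.

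We do not compare two algorithms. We subtract the linearized adjoint equation from the backward pass and obtain one estimate, valid in every direction. In the direction of $u^\star$, it says that the computed policy maps the equilibrium state to the equilibrium action up to a quadratic error. The forward pass therefore tracks the equilibrium. Only the chain rule, Taylor's theorem and linear algebra are used.

### 1.2 Our Contribution

- Proposition 1 refutes the Claim. The original algorithms can miss the equilibrium, converge only linearly, diverge, or be undefined.
- Theorem 1 proves the conclusions of the Claim for corrected algorithms, for any number of players. The assumptions are those of [1], including the local boundedness of second derivatives used in its proofs.
- Theorem 2 proves quadratic convergence of the original algorithms under either of two additional sets of hypotheses. The first includes one-player and two-player zero-sum games with positive definite own Hessians.

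### 1.3 Paper Outline

Section 2 reviews earlier work. Sections 3 and 4 define the game and the algorithms. Section 5 contains the results, Section 6 discusses cost, and Section 7 gives the counterexamples. Section 8 concludes, and the appendix holds the auxiliary proofs.

## 2 Literature Survey

For one player, DDP is due to Mayne [4]. Murray and Yakowitz [5] proved its quadratic convergence by comparison with Newton's method, whose stagewise form is developed by Dunn and Bertsekas [6]. The papers [1, 2] follow this route. Shoemaker and Liao [7] gave a proof based on the principle of optimality, which is a precedent for arguing directly on the recursion. Baumgärtner, Messerer and Diehl [8] present DDP and shooting methods as variants of a single backward and forward sweep, as we do.

For games, the difference between open-loop and feedback equilibria is classical, as is the nonsymmetric Riccati recursion for the former [9]. Our corrected backward pass is a form of that recursion, and we claim no novelty for it. Iterative linear-quadratic solvers exist for both information patterns [10, 11]. Laine et al. [12] analyze the neglect of policy curvature in feedback solvers, an effect visible in Section 7.1. Gupta et al. [13] relate the two equilibrium notions in zero-sum games. Solvers that apply Newton's method to the joint optimality conditions, such as [14], obtain their rate from the classical Newton theorem, which does not by itself cover DDP. Merging stages is block pivoting, and is known in control as partial condensing [15].

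Our references to [1] are to the arXiv text. We could not consult the later journal article [3]. As we recall its abstract, it separates a quadratically convergent Newton step for open-loop equilibria from Bellman and DDP recursions for approximate feedback equilibria. We therefore claim no priority for observing that the two must be separated.

## 3 Dynamic Game Problem Formulation

### 3.1 Problem Formulation

There are players $n=1,\dots,N$ and stages $k=0,\dots,T$. The joint action at stage $k$ is $u_k=(u_{1,k},\dots,u_{N,k})$, and its dimension may depend on $k$. Write $z_k=(x_k,u_k)$ and $u=(u_0,\dots,u_T)$. With $x_0$ fixed, player $n$ minimizes

$$J_n(u)=\sum_{k=0}^T c_{n,k}(z_k),\qquad x_{k+1}=f_k(z_k). \tag{1}$$

We set $f_T=0$ and regard the states as functions of $u$. Throughout, $f_k$ and $c_{n,k}$ are twice differentiable with locally bounded second derivatives.

### 3.2 Local Open-loop Nash Equilibrium

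A point $u^\star$ is a *(strict, local) open-loop Nash equilibrium* if each player's action sequence is a (strict, local) minimizer of that player's cost when the other sequences are fixed. It is *time-consistent* if, for every $t$, its tail is an equilibrium of the same kind for the subgame starting from $x_t^\star$ at stage $t$.

Define

$$\mathcal J_k=(\nabla_{u_{1,k}}J_1,\dots,\nabla_{u_{N,k}}J_N),\qquad \mathcal J=(\mathcal J_0,\dots,\mathcal J_T).$$

A zero $u^\star$ of $\mathcal J$ is a *stationary point*. We write $\mathcal J'$ for the Jacobian and $\mathcal J'_{t:}$ for its principal submatrix on stages $t,\dots,T$.

### 3.3 Convergence Conditions

The assumptions are those of [1].

**Assumption 1 (Smoothness).** $\mathcal J'$ is locally Lipschitz.

**Assumption 2 (Non-degeneracy).** $\mathcal J'(u^\star)$ is invertible.

**Assumption 3.** For each $n$, the Hessian of $J_n$ in player $n$'s own actions is positive definite at $u^\star$.

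### 3.4 Notations of Derivatives

Gradients are columns. Put $E_k=f_k'(z_k)$ and $D_k(q)=\sum_l q^l\,\nabla^2 f_k^l(z_k)$, where $l$ indexes state coordinates.

Suppose $y_1,\dots,y_N$ are vectors or matrices with rows indexed like $z_k$. Then $\operatorname{own}(y)$ denotes the stack, over $n$, of the $u_{n,k}$-rows of $y_n$.

The adjoint recursion is $\Omega_{n,T+1}=0$ and

$$w_{n,k}=\begin{bmatrix}\Omega_{n,k}\\ h_{n,k}\end{bmatrix}=\nabla c_{n,k}+E_k^\top\Omega_{n,k+1}, \tag{2}$$

where the rows are split into state and action parts. By the chain rule, $h_{n,k}=\nabla_{u_k}J_n$. Hence $\mathcal J_k=\operatorname{own}(w_{\cdot,k})$.

## 4 Stagewise Newton's Method and DDP

### 4.1 Algorithm Overview

An iteration starts from actions $\bar u$ and their states $\bar x$. A backward pass computes vectors $s_k$ and gains $K_k$. The forward pass sets $x_0^+=x_0$ and

$$u_k^+=\bar u_k+s_k+K_k(x_k^+-\bar x_k),\qquad x_{k+1}^+=f_k(z_k^+). \tag{3}$$

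The next iterate is $u^+$. Stagewise Newton is often run with the linearized update $x_{k+1}^+=\bar x_{k+1}+E_k(z_k^+-\bar z_k)$ in (3). All our results hold for either choice.

### 4.2 Details of the Backward Pass

All derivatives and adjoints are evaluated along $(\bar x,\bar u)$. Fix $\beta\in\{0,1\}$ and start from $p_{n,T+1}=0$, $S_{n,T+1}=0$. The two methods differ in a multiplier:

$$q_{n,k}=\Omega_{n,k}\ \text{ (stagewise Newton)},\qquad q_{n,k}=p_{n,k}\ \text{ (DDP)}.$$

For $k=T,\dots,0$, form the affine maps $m_{n,k}(\zeta)=g_{n,k}+\Gamma_{n,k}\zeta$, where

$$g_{n,k}=\nabla c_{n,k}+E_k^\top p_{n,k+1},\qquad
\Gamma_{n,k}=\nabla^2c_{n,k}+E_k^\top S_{n,k+1}E_k+D_k(q_{n,k+1}). \tag{4}$$

Splitting columns into state and action parts, set

$$H_k=\operatorname{own}(g_{\cdot,k}),\quad [P_k\ \ F_k]=\operatorname{own}(\Gamma_{\cdot,k}),\quad s_k=-F_k^{-1}H_k,\quad K_k=-F_k^{-1}P_k. \tag{5}$$

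We call $F_k$ the *pivot*. Finally, define $p_{n,k}$ and $S_{n,k}$ by the following identity in $\xi$:

$$p_{n,k}+S_{n,k}\xi=[\,I\ \ \ \beta K_k^\top\,]\;m_{n,k}(\xi,\ s_k+K_k\xi). \tag{6}$$

The **original algorithms** have $\beta=1$. Then (4)–(6) are recursions (14) and (22) of [1], where our $p$ and $S$ are called $S^{x1}$ and $S^{xx}$. The scalar $S^{11}$ of [1] does not affect the iterates.

The **corrected algorithms** have $\beta=0$ and use the following rule, with any fixed threshold $\tau>0$.

> **Merging rule.** If $k\ge1$ and $F_k$ is singular or $\|F_k^{-1}\|>\tau$, merge stages $k-1$ and $k$, and resume the backward pass at the merged stage.

In the merged stage, player $n$ chooses $(u_{n,k-1},u_{n,k})$. The two stage costs are added, and $x_k$ is eliminated by substituting $f_{k-1}(z_{k-1})$. The forward pass uses the same grouping, and each iteration starts again from the original stages.

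Merging preserves the functions $J_n$, the smoothness conditions, and everything already computed at later stages. A corrected iteration is therefore (3)–(6) applied to one of at most $2^T$ regroupings of the game, with $\|F_k^{-1}\|\le\tau$ for all $k\ge1$.

## 5 Convergence and Equilibria

**Proposition 1.** *There are polynomial games with $N=2$ and $T=1$, satisfying Assumptions 1–3 at their unique stationary point $u^\star$, in which both original algorithms respectively:*

1. *map every starting point to the same point $u^+\ne u^\star$;*
2. *converge only linearly, or diverge, from points arbitrarily close to $u^\star$;*
3. *are undefined at every starting point.*

The games are given in Section 7.

For the positive results, let $u^\star$ be stationary and put $\epsilon=\|\bar u-u^\star\|$. Each $O(\cdot)$ estimate holds for $\bar u$ in a small ball about $u^\star$. The radius and the constant depend only on the game, $u^\star$ and $\tau$.

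Given a direction $v=(v_0,\dots,v_T)$ and a function $y$ of $u$, write

$$\dot y=y'(\bar u)v,\qquad \hat y=y(\bar u)+\dot y .$$

Thus $\hat y$ is the linear prediction of $y(\bar u+v)$. Put

$$\rho_t(v)=\sum_{k>t}\Big(\|\hat{\mathcal J}_k\|+\beta\sum_n\|\hat h_{n,k}\|\Big).$$

The next two lemmas hold for both methods and are proved in the appendix. The second is a direct consequence of the first.

**Lemma 1.** *Suppose $\|F_k^{-1}\|\le\tau$ for all $k>t$. Then $H_t$, $P_t$ and $F_t$ are $O(1)$, and for every $v$,*

$$H_t+P_t\dot x_t+F_tv_t=\hat{\mathcal J}_t+O\big(\rho_t(v)+\rho_t(0)\|v\|\big). \tag{7}$$

**Lemma 2.** *Suppose in addition that $\beta=0$, Assumption 1 holds, and $\mathcal J'_{t:}(u^\star)$ is invertible. Then, for small $\epsilon$, $F_t$ is invertible and $F_t^{-1}=O(1)$.*

**Theorem 1.** *Let $u^\star$ be a stationary point satisfying Assumptions 1 and 2. For every $\tau>0$, the corrected stagewise Newton and DDP algorithms are well defined near $u^\star$ and converge locally to it at a quadratic rate.*

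*If Assumption 3 also holds, $u^\star$ is a time-consistent strict local open-loop Nash equilibrium. If each $J_n$ is convex in player $n$'s own actions, $u^\star$ is a time-consistent global open-loop Nash equilibrium.*

**Proof.** There are finitely many regroupings, so it suffices to estimate one iteration for each. The merging rule bounds $F_k^{-1}$ for $k\ge1$, and Lemma 2 bounds $F_0^{-1}$. The iteration is therefore defined, and $K_k=O(1)$ for all $k$.

Take $v=u^\star-\bar u$. Taylor's theorem gives

$$\mathcal J(\bar u)=O(\epsilon),\qquad \hat{\mathcal J}=O(\epsilon^2),\qquad \dot x_k=x_k^\star-\bar x_k+O(\epsilon^2).$$

Since $\beta=0$, the right side of (7) is $O(\epsilon^2)$ at every stage $t=k$. Multiplying by $F_k^{-1}$ yields

$$u_k^\star=\bar u_k+s_k+K_k(x_k^\star-\bar x_k)+O(\epsilon^2). \tag{8}$$

Subtracting (8) from (3), and using either state update, we get

$$u_k^+-u_k^\star=K_k(x_k^+-x_k^\star)+O(\epsilon^2),\qquad
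x_{k+1}^+-x_{k+1}^\star=O\big(\|z_k^+-z_k^\star\|+\epsilon^2\big).$$

Because $x_0^+=x_0^\star$, induction on $k$ gives $\|u^+-u^\star\|\le C\epsilon^2$. A sufficiently small ball, of radius at most $1/(2C)$, is thus mapped into itself, and the iterates converge quadratically.

Stationarity says that each player's own gradient vanishes. Under Assumption 3 each player is at a strict local minimum, and under convexity at a global minimum. A deviation confined to stages $t,\dots,T$ changes neither $x_t$ nor the earlier costs. It therefore changes the subgame cost and $J_n$ by the same amount, which proves time consistency. ∎

The same argument applies to the original algorithms when the term containing $\beta$ is harmless. The details are in Appendix A.3.

**Theorem 2.** *Let $u^\star$ be stationary. Each original algorithm converges locally to $u^\star$ at a quadratic rate in either of the following cases.*

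*(a) Assumption 1 holds, every $\mathcal J'_{t:}(u^\star)$ is invertible, and $c_{n,k}=\sigma_nc_k$ for common functions $c_k$ and nonzero constants $\sigma_n$. This includes one-player games, and two-player games with $c_{2,k}=-c_{1,k}$, under Assumptions 1 and 3.*

*(b) The second derivatives of $f_k$ and $c_{n,k}$ are locally Lipschitz, the algorithm's pivots at $\bar u=u^\star$ are invertible, and $\nabla_{u_k}J_n(u^\star)=0$ for all $n$ and all $k\ge1$.*

**Remark 1.** Case (b) locates the errors in [1]. Its Lemma 11 asserts $\nabla_{u_k}J_n(\bar u)=O(\epsilon)$, whereas stationarity controls only player $n$'s own components. Its Lemma 9 infers invertibility of the pivots from that of $\mathcal J'$. In addition, its main proof identifies the feedback solution of a quadratic game with the Newton step, which is the open-loop solution.

## 6 Implementation Details of the Algorithms

With $\beta=0$, update (6) reads

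$$p_{n,k}=g_{n,k}^x+\Gamma_{n,k}^{xu}s_k,\qquad S_{n,k}=\Gamma_{n,k}^{xx}+\Gamma_{n,k}^{xu}K_k .$$

The matrix $S_{n,k}$ need not be symmetric and should not be symmetrized.

Suppose, in the setting of Theorem 1, that every $\mathcal J'_{t:}(u^\star)$ is invertible. Applying Lemma 2 for $t=T,\dots,0$ bounds all inverse pivots of the unmerged pass. For large $\tau$, no merging then occurs near $u^\star$, and an iteration costs $O(T)$ for fixed stage dimensions. We make no such claim in general. In the worst case all stages merge, and both methods take a dense Newton step.

## 7 Examples

These examples prove Proposition 1. In both, $N=2$, $T=1$, all variables are scalar, $x_0=0$, and $x_1=x_0+u_{1,0}$. The dynamics are linear, so $D_k=0$ and the two methods coincide, as do the two forward passes.

### 7.1 A Game with a Reacting Opponent

Write $a=u_{1,0}$ and $b=u_{2,1}$. For a polynomial $\varphi$ with $\varphi(0)=0$, let

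$$c_{1,0}=\tfrac12a^2,\qquad c_{1,1}=\tfrac12u_{1,1}^2+b,\qquad c_{2,0}=\tfrac12u_{2,0}^2,\qquad c_{2,1}=\tfrac12\big(b-\varphi(x_1)\big)^2 .$$

Then $\mathcal J(u)=(a,\ u_{2,0},\ u_{1,1},\ b-\varphi(a))$, whose only zero is $u^\star=0$. The Jacobian is unit lower triangular, and each player's own Hessian is the identity everywhere. Assumptions 1–3 therefore hold.

At stage 1 we have $F_1=I$, $K_1=(0,\varphi'(\bar a))^\top$ and $m_{1,1}(\xi,s_1+K_1\xi)=(0,0,1)^\top$. By (6), $p_{1,1}=\beta\varphi'(\bar a)$ and $S_{1,1}=0$. At stage 0 this gives $F_0=I$ and $H_0=(\bar a+\beta\varphi'(\bar a),\ \bar u_{2,0})^\top$. Hence

$$a^+=-\beta\varphi'(\bar a),\qquad b^+=\varphi(\bar a)+\varphi'(\bar a)(a^+-\bar a),\qquad u_{2,0}^+=u_{1,1}^+=0 .$$

Now take $\beta=1$.

- If $\varphi(x)=x$, the game is linear-quadratic. Every starting point, including $u^\star$, is sent to $a^+=b^+=-1$.
- If $\varphi(x)=\theta x^2/2$, then $a^+=-\theta\bar a$. For $\bar a\neq0$, convergence is only linear when $\theta=1/2$, and the iterates diverge when $\theta=2$.

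In the second case the origin is also the feedback equilibrium trajectory: player 2 plays $b=\varphi(x_1)$, so player 1 minimizes $(1+\theta)a^2/2$. Replacing "open-loop" by "feedback" therefore does not rescue the Claim.

### 7.2 A Game with a Singular Pivot

Give both players the costs

$$c_0=\tfrac12\|u_0\|^2,\qquad c_1=\tfrac12\|u_1\|^2+u_{2,1}(x_1+u_{1,1}).$$

Then

$$\mathcal J(u)=(u_{1,0}+u_{2,1},\ \ u_{2,0},\ \ u_{1,1}+u_{2,1},\ \ u_{1,0}+u_{1,1}+u_{2,1}).$$

This linear map has determinant $-1$, and both own Hessians are the identity. Assumptions 1–3 hold at the unique stationary point $0$. Yet at every $\bar u$,

$$F_1=\begin{bmatrix}1&1\\1&1\end{bmatrix}$$

is singular, so the unmerged pass is undefined for either value of $\beta$. ∎

Together, the examples show that neither correction can be omitted from Theorem 1.

## 8 Conclusion and Future Directions

The convergence theorem of [1] fails for its original algorithms and holds after two changes to the backward pass. One estimate, (7), gives both the solvability of the last pivot and the quadratic rate, for stagewise Newton and DDP alike.

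We do not claim that the corrected gains form a feedback equilibrium, and we have not treated the approximate feedback statement in Theorem 2 of [1]. It would be useful to have a DDP variant whose cost is linear in $T$ under Assumptions 1 and 2 alone.

## References

[1] B. Di and A. Lamperski. Newton's method and differential dynamic programming for unconstrained nonlinear dynamic games. arXiv:1906.09097.

[2] B. Di and A. Lamperski. Differential dynamic programming for nonlinear dynamic games. arXiv:1809.08302.

[3] B. Di and A. Lamperski. Newton's method, Bellman recursion and differential dynamic programming for unconstrained nonlinear dynamic games. *Dynamic Games and Applications*, 2022.

[4] D. Mayne. A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems. *Int. J. Control* 3, 1966.

[5] D. Murray and S. Yakowitz. Differential dynamic programming and Newton's method for discrete optimal control problems. *J. Optim. Theory Appl.* 43, 1984.

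[6] J. Dunn and D. Bertsekas. Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems. *J. Optim. Theory Appl.* 63, 1989.

[7] C. Shoemaker and L.-Z. Liao. Proof of the quadratic convergence of differential dynamic programming. Technical report, Cornell University, 1990.

[8] K. Baumgärtner, F. Messerer and M. Diehl. Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming. arXiv:2301.04047.

[9] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[10] D. Fridovich-Keil, E. Ratner, L. Peters, A. Dragan and C. Tomlin. Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games. arXiv:1909.04694.

[11] M. Rowold, A. Langmann, B. Lohmann and J. Betz. Open-loop and feedback Nash trajectories for competitive racing with iLQGames. arXiv:2402.01918.

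[12] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin. The computation of approximate generalized feedback Nash equilibria. arXiv:2101.02900.

[13] K. Gupta, R. Allen, D. Fridovich-Keil and U. Topcu. More information is not always better: connections between zero-sum local Nash equilibria in feedback and open-loop information patterns. arXiv:2503.15486.

[14] Z. Zhang and P. Tsiotras. Inertia-corrected Newton method for generalized Nash equilibria in dynamic games with optimality verification. arXiv:2609.31929.

[15] D. Axehill. Controlling the level of sparsity in MPC. *Systems & Control Letters* 76, 2015.

## Appendix A: Auxiliary Proofs

### A.1 Proof of Lemma 1

Everything computed by the backward pass down to $g_{n,t}$ and $\Gamma_{n,t}$ is a polynomial in locally bounded derivatives and in the entries of $F_k^{-1}$ for $k>t$. All these quantities are therefore $O(1)$. Also $\dot z_k=(\dot x_k,v_k)=O(\|v\|)$.

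Differentiating the dynamics and (2) in the direction $v$ gives $\dot x_{k+1}=E_k\dot z_k$ and

$$\hat w_{n,k}=\nabla c_{n,k}+E_k^\top\hat\Omega_{n,k+1}+\big(\nabla^2c_{n,k}+D_k(\Omega_{n,k+1})\big)\dot z_k. \tag{9}$$

Define the errors

$$d_{n,k}=m_{n,k}(\dot z_k)-\hat w_{n,k},\qquad r_k=v_k-s_k-K_k\dot x_k,\qquad e_{n,k}=p_{n,k}+S_{n,k}\dot x_k-\hat\Omega_{n,k}.$$

The three steps (4), (5), (6) of the backward pass give three identities, the first two for $k\ge t$ and the third for $k>t$:

$$d_{n,k}=E_k^\top e_{n,k+1}+D_k(q_{n,k+1}-\Omega_{n,k+1})\,\dot z_k, \tag{10}$$

$$H_k+P_k\dot x_k+F_kv_k=\hat{\mathcal J}_k+\operatorname{own}(d_{\cdot,k}), \tag{11}$$

$$e_{n,k}=\beta K_k^\top\hat h_{n,k}+[\,I\ \ \ \beta K_k^\top\,]\left(d_{n,k}-\Gamma_{n,k}\begin{bmatrix}0\\ r_k\end{bmatrix}\right). \tag{12}$$

For (10), subtract (9) from $m_{n,k}(\dot z_k)$ using (4). For (11), apply $\operatorname{own}$ to the definition of $d_{n,k}$. For (12), put $\xi=\dot x_k$ in (6) and use $s_k+K_k\dot x_k=v_k-r_k$.

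Let $\eta=\max_{n,\,k>t}\|q_{n,k}-\Omega_{n,k}\|$, which does not depend on $v$, and put $\mu=\rho_t(v)+\eta\|v\|$. We induct backward from $e_{n,T+1}=0$.

Suppose $k\ge t$ and $e_{n,k+1}=O(\mu)$ for all $n$. Then (10) gives $d_{n,k}=O(\mu)$. If $k>t$, the left side of (11) is $F_kr_k$, so $r_k=O(\mu)$. Then (12) gives $e_{n,k}=O(\mu)$, completing the induction step.

For $v=0$ we have $e_{n,k}=p_{n,k}-\Omega_{n,k}$ and $\mu=\rho_t(0)$. Hence $\eta=O(\rho_t(0))$ for DDP, while $\eta=0$ for stagewise Newton. For general $v$, identity (11) at $k=t$ now gives (7). ∎

### A.2 Proof of Lemma 2

By continuity, $\mathcal J'_{t:}(\bar u)^{-1}=O(1)$. Let $W$ be the stage-$t$ diagonal block of this inverse.

For $\|b\|\le1$, choose $v$ to vanish before stage $t$ and to satisfy

$$\mathcal J'_{t:}(\bar u)\,(v_t,\dots,v_T)=(b,0,\dots,0).$$

Then $v=O(1)$, $v_t=Wb$ and $\dot x_t=0$. Moreover, $\hat{\mathcal J}_t=b+O(\epsilon)$ and $\rho_t(v)=\rho_t(0)=O(\epsilon)$. Lemma 1 gives

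$$H_t+F_tWb=b+O(\epsilon),$$

uniformly in $b$. Subtracting the case $b=0$ yields $F_tW=I+O(\epsilon)$. For small $\epsilon$, the square matrix $F_t$ is thus invertible, and $F_t^{-1}=W(F_tW)^{-1}=O(1)$. ∎

### A.3 Proof of Theorem 2

The convergence argument of Theorem 1 needs only two facts: all inverse pivots are bounded, and the right side of (7) is $O(\epsilon^2)$ for $v=u^\star-\bar u$.

(a) By backward induction, each of $\Omega_{n,k}$, $m_{n,k}$, $p_{n,k}$ and $S_{n,k}$ is $\sigma_n$ times a quantity independent of $n$. By (5), $\operatorname{own}\big(m_{\cdot,k}(\xi,s_k+K_k\xi)\big)=0$. Since the $\sigma_n$ are nonzero, all action rows of every $m_{n,k}(\xi,s_k+K_k\xi)$ vanish. Thus (6) does not depend on $\beta$, and we may take $\beta=0$. Lemma 2, applied for $t=T,\dots,0$, gives the first fact. The second follows as in Theorem 1.

In a one-player or two-player zero-sum game, order the coordinates by player. The symmetric part of $\mathcal J'(u^\star)$ is then block diagonal, with the players' own Hessians as its blocks. Under Assumption 3 it is positive definite, so every principal submatrix of $\mathcal J'(u^\star)$ is invertible.

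(b) The backward pass is continuous in $\bar u$ wherever its pivots are invertible, which gives the first fact. Each $h_{n,k}$ has a locally Lipschitz derivative, so Assumption 1 holds and $\hat{\mathcal J}=O(\epsilon^2)$. For $k\ge1$, the hypothesis $h_{n,k}(u^\star)=0$ gives $h_{n,k}(\bar u)=O(\epsilon)$ and $\hat h_{n,k}=O(\epsilon^2)$. Hence $\rho_t(0)=O(\epsilon)$ and $\rho_t(v)=O(\epsilon^2)$ for every $t$, which gives the second fact. ∎
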